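# Efficient Inference for Every Data Adaptive Target Parameter in a Cross-Validation

Claude

*Autonomous unpublished manuscript*

**Abstract:** Suppose that $n$ i.i.d. observations are divided into $V$ folds, and that an algorithm chooses a target parameter from the complement of each fold. Hubbard, Kherad-Pajouh and van der Laan proved a central limit theorem for the average of these parameters, each estimated on its own fold. Under their conditions, and provided the algorithms can be rerun, we estimate all $V$ parameters jointly, as precisely as if they had been specified in advance. The asymptotic variance for each parameter falls by the factor $V$. For the average we reach the smaller variance that they obtained only under a Donsker condition. When the folds share a limit influence curve, one additional run suffices. A finite sample bound extends the result to every $V\le n/2$ under a stability condition that is minimax sharp. We also prove a convolution theorem, show that reruns are necessary, and find the minimax variance of any prescribed collection of runs.

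**Keywords:** asymptotic linearity, cross-validation, data adaptive parameter, efficiency, influence curve, minimax risk, sample splitting, stability

## 1 Introduction

Many analyses use the data first to decide what to estimate and then to estimate it. Hubbard, Kherad-Pajouh and van der Laan [1] formalized this practice through $V$-fold cross-validation. Each training sample generates a parameter, the remaining fold estimates it, and the results are averaged. If the $v$-th influence curve converges to $IC_v$, their Theorem 1 gives a normal limit with variance $V^{-1}\sum_v P_0IC_v^2$.

This leaves two losses. First, what is eventually put to use is one subgroup, predictor or rule, and its parameter is estimated from only $n/V$ observations. Second, even the average is estimated inefficiently when the $IC_v$ differ. Theorem 2 of [1] reaches the variance $P_0(V^{-1}\sum_vIC_v)^2$ by reusing the training observations, but it needs a Donsker condition. We remove both losses with no restriction on complexity and, for fixed $V$, no rate of convergence.

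Central limit theorems for cross-validated estimators are available under convergence, stability or locality conditions [2–6], and sharp worst-case error bounds are given in [7]. These results concern an average over splits, or a single parameter estimated from its own held-out sample. The work closest to our aim is that of Pan et al. [8]. They improve the hold-out estimate for one fitted model by borrowing from other splits through a Gaussian random effects model, and they leave valid frequentist intervals as an open extension. The cram method [9] evaluates a final learned policy by summing estimated differences between successive fits, and requires those differences to decay at a specified rate. Data carving [10] recovers information from the selection sample in exponential families by conditioning on the selection event.

Several of our tools are borrowed. Comparing two fits on observations held out from both is a control variate argument, familiar from incomplete block designs [11]. The variance formula in Section 2.3 is that of the multilevel best linear unbiased estimator [12]; see [13] for minimax results with fixed predictors. The covariance step behind Theorem 2 follows [14, 4]. Lower bounds built from algorithms that misbehave on a small set appear in [15]. An extra overlapping fit is used in [16] for a different purpose, variance estimation.

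### 1.1 Motivating example

The data analysis in [1] learns a rule for lowering cholesterol from 3,142 men, with $V=10$. It produces ten rules, each evaluated on about 314 men, and a much narrower interval for their average impact. A physician who adopts one rule needs the impact of that rule. Under the conditions below, an eleventh run of the algorithm shortens all ten intervals by the asymptotic factor $\sqrt{10}$. The rule to be reported may even be chosen after looking at all the data.

## 2 Methodology

Let $O_1,\dots,O_n$ be i.i.d. with distribution $P_0\in\mathcal M$. Let $n=Vm$ with $V,m\ge2$, and put $N=n-m$. The folds $H_1,\dots,H_V$ have size $m$. They are chosen independently of the data and treated as fixed. Let $D_v$ list the observations outside $H_v$. We write $Pf=\int f\,dP$, with $P_S$ the empirical distribution on an index set $S$ and $P_n$ that of the whole sample. Throughout,
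$$\|f\|^2=\operatorname{Var}_{P_0}f(O),$$
so $\|\cdot\|$ ignores additive constants.

Algorithm $v$ maps a list $D$ of $N$ observations, measurably, to three objects: a parameter mapping $\Psi_{v,D}$, an estimator $\hat\Psi_{v,D}$, and an estimate $f_{v,D}\in L^2(P_0)$ of the influence curve of that estimator, up to a constant. The algorithms may differ across folds and may depend on the order of $D$. Put
$$\psi_v=\Psi_{v,D_v}(P_0),\qquad \hat\psi_v=\hat\Psi_{v,D_v}(P_{H_v}),\qquad f_v=f_{v,D_v},$$
and define $R_v$ by
$$\hat\psi_v-\psi_v=(P_{H_v}-P_0)f_v+R_v. \tag{1}$$
The parameter is *linear* if $\Psi_{v,D}(P)=Pf_{v,D}$ and $\hat\psi_v=P_{H_v}f_v$. In that case $R_v=0$.

The target in [1] is $\bar\psi=V^{-1}\sum_v\psi_v$, estimated by $\hat\psi_{CV}=V^{-1}\sum_v\hat\psi_v$. Our target is the vector $\psi=(\psi_1,\dots,\psi_V)^\top$. For fixed $V$ and $P_0$ we assume, for each $v$:

**(A1)** $R_v=o_P(n^{-1/2})$.

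**(A2)** $\|f_v-IC_v\|\to0$ in probability, for a fixed $IC_v\in L^2(P_0)$ with mean zero.

These follow from the conditions of Theorem 1 of [1], including the training sample estimate of the influence curve used in its variance estimator (4). Indeed, by Lemma 1 below, replacing an influence curve by that estimate changes the remainder by $o_P(n^{-1/2})$. The convergence condition is printed there with an unmatched parenthesis. We read it as $L^2(P_0)$ convergence, the form it takes in Theorem 3 of [1].

We would like to average $f_v$ over all $n$ observations, but its values on $D_v$ may be overfitted. We therefore impute those values. Cut every fold into a first *block* of size $\lfloor m/2\rfloor$ and a second of size $\lceil m/2\rceil$. For each block $b$ outside $H_v$:

1. In $D_v$, overwrite $b$ by the block of $H_v$ of the same kind (first or second).
2. Run algorithm $v$ on the new list, and call the resulting function $f_{v,b}$.
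3. Call the other block of $H_v$ the *anchor* $a(v,b)$. Neither $f_v$ nor $f_{v,b}$ has seen it.

Define the pseudo-values
$$Z_{iv}=\hat\psi_v-P_{H_v}f_v+\begin{cases}f_v(O_i),& i\in H_v,\\[2pt] f_{v,b}(O_i)+P_{a(v,b)}(f_v-f_{v,b}),& i\in b,\ b\not\subset H_v.\end{cases} \tag{2}$$
The anchor term is needed because $P_0f_v-P_0f_{v,b}$ can be much larger than $n^{-1/2}$. With $Z_i=(Z_{i1},\dots,Z_{iV})^\top$, the *anchored estimator* and its covariance estimator are
$$\tilde\psi=\frac1n\sum_{i=1}^nZ_i,\qquad \hat\Sigma=\frac1n\sum_{i=1}^n(Z_i-\tilde\psi)(Z_i-\tilde\psi)^\top.$$
Each coordinate takes $2(V-1)$ reruns, all at the original training size. There is no tuning parameter.

**Theorem 1** *Assume (A1) and (A2). Then, for every $v$,*
$$\tilde\psi_v-\psi_v=P_nIC_v+o_P(n^{-1/2}). \tag{3}$$
*Hence $\sqrt n(\tilde\psi-\psi)$ converges in distribution to $N(0,\Sigma)$, where $\Sigma_{vw}=P_0(IC_vIC_w)$. Moreover, $\hat\Sigma\to\Sigma$ in probability.*

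All proofs are in the Supplemental Material at the end of the paper.

The estimator $\hat\psi_v$ has asymptotic variance $V\Sigma_{vv}$, against $\Sigma_{vv}$ for $\tilde\psi_v$. For the target $\bar\psi$, put $\overline{IC}=V^{-1}\sum_vIC_v$. The average of the $\tilde\psi_v$ has asymptotic variance
$$\|\overline{IC}\|^2=\frac1V\sum_v\|IC_v\|^2-\frac1V\sum_v\|IC_v-\overline{IC}\|^2 .$$
The first term on the right is the variance in Theorem 1 of [1]. The improvement is strict unless all the $IC_v$ coincide, and it is a factor $V$ when they are orthogonal.

**One additional run when the limits coincide** Choose $G_v\subset H_v$ with sizes that differ by at most one and add up to $m$. Run algorithm 1 on the observations outside $\bigcup_vG_v$, obtaining $f_0$. Put
$$d_v=\hat\psi_v-P_{H_v}f_v+P_{G_v}(f_v-f_0),\qquad \check\psi_v=\hat\psi_{CV}+d_v-\frac1V\sum_wd_w. \tag{4}$$

**Proposition 1** *Assume (A1) and (A2) with $IC_v=IC$ for all $v$. Then $\check\psi_v$ satisfies (3). For every index $\hat v$, however it depends on the data, $\sqrt n(\check\psi_{\hat v}-\psi_{\hat v})$ converges in distribution to $N(0,\|IC\|^2)$. The empirical variance of any $f_v$ over $H_v$ is consistent for $\|IC\|^2$.*

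### 2.1 Letting the number of folds grow with the sample size

We now drop (A1) and (A2), and assume only that $E\|f_v\|^2<\infty$. Define
$$g_v(o)=E\{f_v(o)-P_0f_v\},\qquad \epsilon_v^2=E\|f_v-g_v\|^2,\qquad \Delta_v^2=\frac12\sum_{b\not\subset H_v}E\|f_v-f_{v,b}\|^2. \tag{5}$$
Thus $\Delta_v$ measures the total sensitivity of the algorithm to replacing a block. Let $f_v^{(i)}$ be the output when the $i$-th entry of $D_v$ is replaced by an independent copy. The loss stability of [14, 4] is $\gamma_v=N^{-1}\sum_iE\|f_v-f_v^{(i)}\|^2$.

**Theorem 2** *Let $2\le V\le n/2$.*

*(a) We have*
$$\epsilon_v^2\le\Delta_v^2\le\min\{2(V-1)\epsilon_v^2,\ N\gamma_v/2\}. \tag{6}$$

*(b) We have $\tilde\psi_v-\psi_v=P_ng_v+R_v+\bar e_v$, where $\bar e_v$ has mean zero, is uncorrelated with $P_ng_v$, and satisfies $nE\bar e_v^2\le10\Delta_v^2$. In particular, for a linear parameter and any algorithm,*
$$E(\tilde\psi_v-\psi_v)=0,\qquad nE(\tilde\psi_v-\psi_v)^2\le\|g_v\|^2+10\Delta_v^2.$$

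*(c) Let $P_0$, $V$, the algorithms and a nonrandom $c\in\mathbb R^V$ depend on $n$. Put $g_c=\sum_vc_vg_v$ and $\sigma_n=\|g_c\|>0$. Suppose that $g_c(O)^2/\sigma_n^2$ is uniformly integrable, that $\sum_vc_vR_v=o_P(\sigma_n/\sqrt n)$, and that $\sum_v|c_v|\Delta_v=o(\sigma_n)$. Then*
$$\frac{\sqrt n\,c^\top(\tilde\psi-\psi)}{(c^\top\hat\Sigma c)^{1/2}}\ \rightsquigarrow\ N(0,1),\qquad \frac{c^\top\hat\Sigma c}{\sigma_n^2}\to1\ \text{ in probability.}$$

By (6), $\Delta_v=o(\sigma_n)$ follows from $\gamma_v=o(\sigma_n^2/n)$, and also from $V\epsilon_v^2=o(\sigma_n^2)$. These are the two mean square conditions under which Bayle et al. [4] estimate the *average* risk with variance $\sigma_n^2/n$. Under either one, Theorem 2 gives that precision for each individual risk. This holds even when the parameter is generated from all but two observations.

### 2.2 Efficiency, and the need to rerun the algorithm

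Return to fixed $V$ and $P_0$. Let $\mathcal H$ be a linear space of scores whose closure in $L^2(P_0)$ contains every $IC_v$. For $h\in\mathcal H$, take a path in $\mathcal M$ through $P_0$ that is differentiable in quadratic mean with score $h$. Let $Q_{n,h}$ be its point at $n^{-1/2}$, with $Q_{n,0}=P_0$. For a data adaptive parameter, pathwise differentiability takes the form
$$\sqrt n\{\Psi_{v,D_v}(Q_{n,h})-\Psi_{v,D_v}(P_0)\}\to P_0(IC_v\,h)\quad\text{in }P_0\text{-probability}. \tag{7}$$
For linear parameters in the nonparametric model, (7) follows from (A2). To see this, take $h$ bounded and $dQ_{n,h}=(1+h/\sqrt n)\,dP_0$; the left side is then $P_0(f_vh)$.

Call $T_n$ *regular* for $c^\top\psi$ if the law of $\sqrt n\{T_n-\sum_vc_v\Psi_{v,D_v}(Q_{n,h})\}$, under sampling from $Q_{n,h}$, has a limit that does not depend on $h$.

**Theorem 3** *Fix a nonzero $c\in\mathbb R^V$.*

*(a) Under (A1), (A2) and (7), $c^\top\tilde\psi$ is regular. The limit law of every regular estimator is the convolution of $N(0,c^\top\Sigma c)$ with another law.*

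*(b) Let $P_0$ be uniform on $[0,1]$. No sequence of statistics $T_n(O_1,\dots,O_n;f_1,\dots,f_V)$ satisfies*
$$T_n-c^\top\psi=\sum_vc_vP_nIC_v+o_P(n^{-1/2})$$
*for all algorithms with linear parameters that obey (A2) and $|f_v|\le2$.*

By (a), the anchored estimator is efficient, even against competitors that know the algorithms completely. By (b), the expansion (3) cannot be obtained from the original $V$ outputs alone.

### 2.3 The best precision available from a given collection of runs

Consider $p$ algorithms with linear parameters, defined on lists of any length. A *design* consists of $K$ distinct pairs $(j_k,S_k)$, where $j_k\le p$ and $S_k\subset\{1,\dots,n\}$. Run $k$ applies algorithm $j_k$ to the observations outside $S_k$. It returns a function $F_k$, with parameter $\phi_k=P_0F_k$. An estimator is any measurable function of the data and of the entire functions $F_1,\dots,F_K$. The target is $c^\top\phi$, where $c_k=0$ if $S_k$ is empty.

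Given a positive semidefinite $p\times p$ matrix $\Sigma$ and $\epsilon\ge0$, put $\Gamma_{kl}=\Sigma_{j_kj_l}+\epsilon^2I(k=l)$ and
$$\mathcal V_\epsilon(c)=n\min\Big\{\sum_{i=1}^nw_i^\top\Gamma w_i:\ w_i\in\mathbb R^K,\ \sum_iw_i=c,\ w_{ik}=0\text{ for }i\notin S_k\Big\}. \tag{8}$$

An *instance* is a finitely supported $P_0$ on the positive integers together with $p$ order-invariant algorithms. Let $\mathcal C(\Sigma,\epsilon,\eta)$ be the class of instances for which there are functions $g_1,\dots,g_p$ with
$$|\operatorname{Cov}_{P_0}(g_j,g_{j'})-\Sigma_{jj'}|\le\eta,\qquad \|f_{j,D}-g_j\|\le\epsilon,\qquad \|f_{j,D}\|^2\le\Sigma_{jj}+\epsilon^2+\eta$$
for all $j,j'$ and all lists $D$ of length at most $n$.

**Theorem 4** *Fix $n$, a design, and $\epsilon,\eta>0$. For every estimator $T$ and every continuous nondecreasing loss $\ell\ge0$,*
$$\sup_{\mathcal C(\Sigma,\epsilon,\eta)}E\,\ell\big(\sqrt n\,|T-c^\top\phi|\big)\ \ge\ E\,\ell\big(\mathcal V_\epsilon(c)^{1/2}|\xi|\big),\qquad \xi\sim N(0,1).$$
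*For $\ell(x)=x^2$, the minimax risk converges to $\mathcal V_0(c)$ as $\epsilon,\eta\to0$.*

**Corollary 1** *(a) If the design consists of the $V$ original runs, then $\mathcal V_0(c)=V\sum_vc_v^2\Sigma_{j_vj_v}$.*

*(b) Let $p=1$ and $\Sigma=\sigma^2$, and take the target $\phi_1$. Let $U$ be the union of $S_1$ and all sets $S_k$ linked to it by a chain of overlaps. Then $\mathcal V_0=n\sigma^2/|U|$.*

Taking $c_v=1/V$ in (a) shows that the variance in Theorem 1 of [1] is minimax among procedures that never rerun the algorithms. Part (b) explains Proposition 1. The original folds are disjoint, and one held-out set that meets all of them raises $|U|$ from $n/V$ to $n$.

**Corollary 2** *Let $0<\delta^2\le2(V-1)s^2$. Consider all distributions on the positive integers and all algorithms with linear parameters such that $E\|f_v\|^2\le s^2$ and $\Delta_v\le\delta$. Allow $T$ to use the output of the algorithm on every sub-sample. Then*
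$$s^2+\tfrac12\delta^2\ \le\ \inf_T\,\sup\ nE(T-\psi_v)^2\ \le\ s^2+10\delta^2,$$
*and $\tilde\psi_v$ satisfies the upper bound.*

By (6), larger values of $\delta$ do not enlarge the class. Thus the full sample variance $s^2/n$ is uniformly attainable to first order if and only if $\delta/s\to0$. The anchored estimator has the optimal order of excess risk for every $n$ and $V$, without knowing $s$ or $\delta$.

## 3 Examples

### 3.1 Inference for the conditional risk of one fitted predictor

Let $\bar Q_D$ be a regression fit and $L$ a loss function. Taking $f_{v,D}=L(\bar Q_D)$ gives a linear parameter, the risk of the $v$-th fitted predictor. Suppose that $L(\bar Q_D)$ converges in $L^2(P_0)$, in probability, to a fixed nonconstant function. Then
$$\tilde\psi_v\pm z_{1-\alpha/2}(\hat\Sigma_{vv}/n)^{1/2}$$
has limiting coverage $1-\alpha$. The fit may be misspecified, may interpolate its training data, and may converge arbitrarily slowly. Under this condition we thus obtain an efficient, asymptotically valid frequentist interval for the risk studied in [8].

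### 3.2 Inference for the effect in one discovered subgroup

Let $O=(W,A,Y)$ come from a trial with known treatment probability $\pi(W)$, bounded away from 0 and 1. The algorithm returns a subgroup indicator $C_D(W)$ and an outcome regression $\bar Q_D$. Put
$$X_D=\bar Q_D(1,W)-\bar Q_D(0,W)+\frac{A-\pi(W)}{\pi(W)\{1-\pi(W)\}}\{Y-\bar Q_D(A,W)\}.$$
The effect in the $v$-th subgroup is $\psi_v=\alpha_v/\beta_v$, where $\alpha_v=P_0(C_{D_v}X_{D_v})$ and $\beta_v=P_0C_{D_v}$ are linear parameters.

Suppose that $Y$ and $\bar Q_D$ are uniformly bounded. Suppose also that $C_D$ and $\bar Q_D$ converge in $L^2(P_0)$, in probability, to fixed limits, marked by the subscript $\infty$, with $P_0C_\infty>0$. Theorem 1 applies to both $\alpha_v$ and $\beta_v$, and
$$\tilde\alpha_v/\tilde\beta_v-\psi_v=\{(\tilde\alpha_v-\alpha_v)-\psi_v(\tilde\beta_v-\beta_v)\}/\tilde\beta_v .$$
So the ratio is asymptotically linear in all $n$ observations, with influence curve $C_\infty(X_\infty-\psi_\infty)/P_0C_\infty$. This is the curve one would have if $C_\infty$ and $\bar Q_\infty$ had been specified in advance.

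## 4 An analytic comparison of four estimators

Let $O\sim N(\mu,I_d)$, and let $\bar O_D$ be the mean of a list $D$. For a matrix $A$, consider the learned score $f_D(o)=o^\top A\bar O_D$, and the problem of estimating its population mean $\psi_1$. Here $\|g_1\|=|A\mu|$ and $\epsilon_1^2=\Delta_1^2=\operatorname{tr}(A^\top A)/N$.

The hold-out estimator has mean squared error $(|A\mu|^2+\epsilon_1^2)/m$. The whole sample estimator $P_nf_1$, of the kind used in Theorem 2 of [1], has bias $\operatorname{tr}(A)/n$. The error $\hat\psi_{CV}-\psi_1$ contains the term $\bar\psi-\psi_1=\mu^\top A(\bar O-\bar O_{D_1})$, where $\bar O$ is the overall mean. This term has variance $|A^\top\mu|^2/\{n(V-1)\}$. It is uncorrelated with the rest of the error, which is $(\bar O-\mu)^\top A\mu$ plus a quadratic form in the centered data.

Take $d=\lceil n^{3/4}\rceil$, $\mu=u_1$ and $A=I_d+n^{1/4}u_1u_2^\top$, where $u_1,u_2$ are coordinate vectors. Then $\Delta_1^2=(d+\sqrt n)/N$, and we obtain Table 1.

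**Table 1:** Estimation of $\psi_1$ in the Gaussian score model, for any $2\le V\le n/2$.

| Estimator | $n\times$ mean squared error |
|---|---|
| Hold-out, $\hat\psi_1$ | at least $V$ |
| Whole sample, $P_nf_1$ | at least $\sqrt n$ |
| Cross-validated average, $\hat\psi_{CV}$ | at least $\sqrt n/(V-1)$ |
| Anchored, $\tilde\psi_1$ | $1+O(n^{-1/4})$ |

## 5 Conclusion

When the influence curves converge, sample splitting need not cost any first order precision. Each generated parameter can be estimated efficiently from the whole sample, at the price of rerunning the algorithm.

The method requires an algorithm that can be rerun. It therefore does not cover the informal exploration that [1] allows, and Theorem 3(b) shows that this restriction is unavoidable. Our coverage statements, like those for the average in [1], are over the whole sample and rely on convergence or stability. The wider hold-out interval for a single parameter remains appropriate when coverage conditional on the training sample is wanted, or when stability is in doubt. We have not studied performance on real data.

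## Supplemental Material: Proofs

### S.1 Preliminaries

**Lemma 1** *Let $r$ be a random function in $L^2(P_0)$ with $P_0r=0$, independent of $(O_i)_{i\in S}$. For nonrandom weights $w_i$,*
$$E\Big[\Big\{\sum_{i\in S}w_ir(O_i)\Big\}^2\,\Big|\,r\Big]=\|r\|^2\sum_{i\in S}w_i^2,\qquad E[P_Sr^2\mid r]=\|r\|^2.$$
*If $\|r\|=o_P(1)$, then $P_Sr=o_P(|S|^{-1/2})$ and $P_Sr^2=o_P(1)$.*

*Proof.* Given $r$, the $r(O_i)$ are i.i.d. and centered, which gives the identities. By the conditional Markov inequality, each of $|S|(P_Sr)^2$ and $P_Sr^2$ exceeds $t>0$ with probability at most $E\min(1,\|r\|^2/t)$. This tends to zero. ∎

For any nonrandom $g_v$ with mean zero, put
$$r_v=f_v-P_0f_v-g_v,\qquad r_{v,b}=f_{v,b}-P_0f_{v,b}-g_v.$$
These two random functions have the same law, since each is computed from $N$ i.i.d. observations. By (1), $\hat\psi_v-P_{H_v}f_v=\psi_v+R_v-P_0f_v$. Substitution in (2) gives
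$$Z_{iv}=\psi_v+R_v+g_v(O_i)+e_{iv},\qquad e_{iv}=\begin{cases}r_v(O_i),&i\in H_v,\\ r_{v,b}(O_i)+P_{a(v,b)}(r_v-r_{v,b}),&i\in b\not\subset H_v.\end{cases} \tag{9}$$
Every function in $e_{iv}$ is evaluated only at observations it has not seen. With $\bar e_v=n^{-1}\sum_ie_{iv}$,
$$n\bar e_v=mP_{H_v}r_v+\sum_{b\not\subset H_v}|b|\,P_br_{v,b}+\sum_{b\not\subset H_v}|b|\,P_{a(v,b)}(r_v-r_{v,b}). \tag{10}$$

The empirical standard deviation $\mathrm{sd}_n$ is a seminorm that vanishes on constants. So (9) also gives, for every $c$,
$$\Big|(c^\top\hat\Sigma c)^{1/2}-\mathrm{sd}_n\Big(\sum_vc_vg_v\Big)\Big|\le\sum_v|c_v|\Big(\frac1n\sum_ie_{iv}^2\Big)^{1/2}. \tag{11}$$

### S.2 Proofs of Theorem 1 and Proposition 1

Take $g_v=IC_v$. By (A2), $\|r_v\|$ and all the $\|r_{v,b}\|$ are $o_P(1)$. The number of blocks is fixed, and each has size of order $n$. Lemma 1, applied to each term of (10), gives $\bar e_v=o_P(n^{-1/2})$. Averaging (9) and using (A1) proves (3). The multivariate central limit theorem then gives the normal limit.

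Lemma 1 also gives $n^{-1}\sum_ie_{iv}^2=o_P(1)$. By (11) and the law of large numbers, $c^\top\hat\Sigma c\to c^\top\Sigma c$ in probability for every $c$. Polarization yields $\hat\Sigma\to\Sigma$. This proves Theorem 1.

For Proposition 1, $f_v-f_0$ is independent of the observations in $G_v$, and $\|f_v-f_0\|=o_P(1)$. Since $|G_v|$ is of order $n$, (1) and Lemma 1 give
$$d_v=\psi_v-P_0f_0+R_v+(P_{G_v}-P_0)(f_v-f_0)=\psi_v-P_0f_0+o_P(n^{-1/2}).$$
In the same way, $\hat\psi_{CV}=\bar\psi+P_nIC+o_P(n^{-1/2})$. Substituting in (4) shows that
$$\max_v|\check\psi_v-\psi_v-P_nIC|=o_P(n^{-1/2}),$$
which covers any choice of $\hat v$. Finally, the empirical standard deviations of $f_v$ and $IC$ over $H_v$ differ by at most $(P_{H_v}r_v^2)^{1/2}=o_P(1)$. ∎

### S.3 Proof of Theorem 2

Take $g_v$ as in (5), so that $Er_v(o)=0$ for $P_0$-almost every $o$. For a block $k$, let $E_k$ integrate out the observations in $k$, and put $\nabla_k=\mathrm{Id}-E_k$. The $\nabla_k$ are commuting orthogonal projections on $L^2$.

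We use the Efron–Stein inequality [17, Theorem 3.1]. It states that a square integrable function $F$ of independent variables satisfies $\operatorname{Var}F\le\sum_kE(F-E_kF)^2$, where $E_k$ integrates out the $k$-th variable.

**(a)** Given the blocks of $D_v$ other than $b$, the functions $r_v$ and $r_{v,b}$ are i.i.d. Hence $E\|f_v-f_{v,b}\|^2=2E\|\nabla_br_v\|^2$, and
$$\Delta_v^2=\sum_{b\not\subset H_v}E\|\nabla_br_v\|^2. \tag{12}$$
Apply Efron–Stein to $r_v(o)$ as a function of the blocks, and integrate over $o$. This gives $\epsilon_v^2\le\Delta_v^2$. Each of the $2(V-1)$ terms in (12) is at most $\epsilon_v^2$, because $\nabla_b$ is a projection. Finally, Efron–Stein within block $b$, conditionally on the other blocks, bounds the $b$-th term by $\frac12\sum_{i\in b}E\|f_v-f_v^{(i)}\|^2$. Summing over $b$ gives $N\gamma_v/2$.

**(b)** The expansion is the average of (9). The variable $\bar e_v$ is a linear combination of terms $r(O_i)$, where $r$ has the law of $r_v$ and does not use $O_i$. Each such term satisfies $E[r(O_i)\mid O_j]=0$ for every $j$. For $j\ne i$ this follows from $P_0r=0$, and for $j=i$ from $Er(o)=0$. So $\bar e_v$ is centered and uncorrelated with $P_ng_v$.

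For each of the $2V$ blocks $j$, put $\rho_j=r_v$ if $j\subset H_v$, and $\rho_j=r_{v,j}$ otherwise. Let $U_j=\sum_{i\in j}\rho_j(O_i)$. The first two terms of (10) add up to $\sum_jU_j$. Each $\rho_j$ is computed from $2V-2$ blocks other than $j$, laid out as in $D_v$. Therefore Lemma 1 and (12) give
$$EU_j^2=|j|\,\epsilon_v^2,\qquad \sum_{k\ne j}E(\nabla_kU_j)^2=|j|\sum_{k\ne j}E\|\nabla_k\rho_j\|^2=|j|\,\Delta_v^2.$$
Since $E_jU_j=0$, we have $U_j=\nabla_jU_j$. For $j\ne k$ it follows that
$$E(U_jU_k)=E(\nabla_kU_j\cdot\nabla_jU_k)\le\tfrac12E(\nabla_kU_j)^2+\tfrac12E(\nabla_jU_k)^2.$$
Consequently,
$$E\Big(\sum_jU_j\Big)^2\le n(\epsilon_v^2+\Delta_v^2)\le2n\Delta_v^2.$$

Now consider the last term of (10). With $q_1=\lfloor m/2\rfloor$ and $q_2=\lceil m/2\rceil$,
$$\sum_{b\not\subset H_v}\frac{|b|^2}{|a(v,b)|}=(V-1)m\Big\{1+\frac{(q_1-q_2)^2}{q_1q_2}\Big\}\le\frac{3n}2.$$
By Lemma 1 and the inequalities of Minkowski and Cauchy–Schwarz, the $L^2$ norm of that term is at most
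$$\sum_{b\not\subset H_v}\frac{|b|}{|a(v,b)|^{1/2}}\big(E\|f_v-f_{v,b}\|^2\big)^{1/2}\le\Big(\frac{3n}2\Big)^{1/2}(2\Delta_v^2)^{1/2}=\sqrt{3n}\,\Delta_v.$$
Together these bounds give $nE\bar e_v^2\le(\sqrt2+\sqrt3)^2\Delta_v^2\le10\Delta_v^2$.

**(c)** By (b), the $L^2$ norm of $\sqrt n\sum_vc_v\bar e_v$ is at most $\sqrt{10}\sum_v|c_v|\Delta_v=o(\sigma_n)$. Hence
$$\sqrt n\,c^\top(\tilde\psi-\psi)/\sigma_n=\sqrt n\,P_ng_c/\sigma_n+o_P(1).$$
Uniform integrability implies the Lindeberg condition, so the right side tends in law to $N(0,1)$. By the weak law for uniformly integrable arrays, it also implies $\mathrm{sd}_n(g_c)/\sigma_n\to1$ in probability.

By (9) and Lemma 1, $(Ee_{iv}^2)^{1/2}\le3\epsilon_v\le3\Delta_v$. The right side of (11) therefore has expectation $o(\sigma_n)$, and $c^\top\hat\Sigma c/\sigma_n^2\to1$ in probability. Slutsky's lemma completes the proof. ∎

### S.4 Proof of Theorem 3

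**(a)** Put $\varphi=\sum_vc_vIC_v$. The experiments $(Q_{n,h}^n:h\in\mathcal H)$ are locally asymptotically normal and contiguous to $P_0^n$. Thus (3) and (7) remain true under $Q_{n,h}$. By Le Cam's third lemma, $\sqrt nP_n\varphi$ tends under $Q_{n,h}$ to $N(P_0(\varphi h),\|\varphi\|^2)$. The shift cancels the one in (7), so $c^\top\tilde\psi$ is regular.

We use the following case of the convolution theorem [18, Theorem 3.11.2]. Let $\varphi$ lie in the closure of $\mathcal H$. If statistics $T_n'$ are such that $\sqrt nT_n'-P_0(\varphi h)$ has the same limit law under every $Q_{n,h}$, then that law is the convolution of $N(0,\|\varphi\|^2)$ with another law.

Given a regular $T_n$, set $T_n'=T_n-\sum_vc_v\Psi_{v,D_v}(P_0)$. This is a statistic in the local experiment, since $P_0$ is fixed. By (7) and contiguity it satisfies the hypothesis above, with the same limit law as $T_n$. Finally, $\|\varphi\|^2=c^\top\Sigma c$.

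**(b)** Suppose such $T_n$ exist. After relabeling and rescaling, $c_1=1$. Let algorithms $2,\dots,V$ return zero, and write $T_n(f)$ for the statistic when $f_1=f$. Let $\chi_0,\chi_1,\dots$ be the Rademacher functions, which are i.i.d. symmetric signs under $P_0$. Put
$$\mathcal F_k=\Big\{\chi_0+\frac1k\sum_{j=1}^ks_j\chi_j:\ s\in\{-1,1\}^k\Big\}.$$
Every member has mean zero and is bounded by 2.

An algorithm that always returns one fixed $f\in\mathcal F_k$ satisfies (A2) with $IC_1=f$. So $T_n(f)=P_nf+o_P(n^{-1/2})$. Each $\mathcal F_k$ is finite, and we can therefore choose $k_n\to\infty$ slowly enough that
$$\max_{f\in\mathcal F_{k_n}}\sqrt n\,|T_n(f)-P_nf|=o_P(1). \tag{13}$$

Now let algorithm 1 return the member of $\mathcal F_{k_n}$ in which $s_j$ is the sign of the sum of $\chi_j$ over its input, with ties counted as $+1$. Then $\|f_1-\chi_0\|=k_n^{-1/2}$, so (A2) holds with $IC_1=\chi_0$. The assumed expansion and (13) force $\sqrt nP_n(f_1-\chi_0)=o_P(1)$.

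However,
$$\sqrt nP_n(f_1-\chi_0)=\frac1{k_n}\sum_{j=1}^{k_n}s_j\sqrt nP_n\chi_j.$$
The summands are i.i.d. with second moment 1. Their mean is $n^{-1/2}E|\sum_{i=1}^N\chi_1(O_i)|$, which tends to $\{2(1-1/V)/\pi\}^{1/2}>0$. By Chebyshev's inequality their average converges to this positive constant, a contradiction. ∎

### S.5 Proof of Theorem 4

By monotone approximation we may assume that $\ell$ is bounded, Lipschitz and nondecreasing. We bound the average risk over a random instance. Fix $\tau>0$ and an integer $L>\epsilon^2/\eta$. Let $M\to\infty$ through multiples of $L$, with $n$ fixed.

**Step 1: the random instance.** Index coordinates by $(j,l)\in\{1,\dots,p\}\times\mathbb Z_L$, and define the positive definite matrix
$$C_{(j,l),(j',l')}=\Sigma_{jj'}+\epsilon^2I\{(j,l)=(j',l')\}.$$
Draw $\theta\sim N(0,\tau^2\mathrm{Id})$ and, independently, $y_1,\dots,y_M$ i.i.d. $N(0,C)$. Let $\Lambda_\theta$ be the density of $N(\theta,C)$ with respect to $N(0,C)$, and put $\bar\Lambda=M^{-1}\sum_o\Lambda_\theta(y_o)$. Define
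$$P_0(\{o\})=\frac{\Lambda_\theta(y_o)}{M\bar\Lambda},\qquad o=1,\dots,M.$$
Let $\lambda(D)$ be the sum of the entries of $D$ modulo $L$. Algorithm $j$ returns
$$f_{j,D}(o)=\begin{cases}y_o(j,\lambda(D)),&o\le M\text{ and }o\text{ does not occur in }D,\\0,&\text{otherwise.}\end{cases}$$
Put $g_j(o)=L^{-1}\sum_ly_o(j,l)$. Give run $k$ the label $\kappa_k=(j_k,\lambda(D))$, where $D$ is its input, and put $\vartheta_k=\theta(\kappa_k)$.

Given $\theta$, the strong law shows that the mean and covariance of $y_O$ under $P_0$ converge almost surely to $\theta$ and $C$. Also,
$$\zeta_M^2:=n\max_oP_0(\{o\})|y_o|^2\to0,$$
because the maximum of $M$ i.i.d. integrable variables is $o(M)$ almost surely. For every $D$ of length at most $n$, the function $f_{j,D}$ is within $\zeta_M$ of $o\mapsto y_o(j,\lambda(D))$ in $L^2(P_0)$. Hence, uniformly in $D$,
$$\operatorname{Cov}_{P_0}(g_j,g_{j'})\to\Sigma_{jj'}+\frac{\epsilon^2}LI(j=j'),\quad \|f_{j,D}-g_j\|^2\to\epsilon^2\Big(1-\frac1L\Big),\quad \|f_{j,D}\|^2\to\Sigma_{jj}+\epsilon^2.$$
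So the instance lies in $\mathcal C(\Sigma,\epsilon,\eta)$ with probability tending to one. Moreover, $\phi-\vartheta\to0$ in probability.

**Step 2: a simpler joint law.** Let $\mathbb P$ be the joint law of $\theta$, $(y_o)$ and the sample. Define a second law $\mathbb Q$ as follows. Draw $\theta$ as before. Independently, draw $(O_1,\dots,O_n)$ uniformly from the $(M)_n=M(M-1)\cdots(M-n+1)$ lists with distinct entries. Then draw the $y_o$ independently, from $N(\theta,C)$ if $o$ is in the sample and from $N(0,C)$ otherwise.

On lists with distinct entries, the ratio of the density of $\mathbb P$ to that of $\mathbb Q$ is $(M)_n/(M\bar\Lambda)^n$. Under $\mathbb Q$ and given $\theta$, $M\bar\Lambda$ is a sum of $M-n$ i.i.d. variables with mean one and of $n$ variables whose law does not depend on $M$. So the ratio tends to one in $\mathbb Q$-probability, and
$$d_{TV}(\mathbb P,\mathbb Q)=E_{\mathbb Q}\big\{1-(M)_n/(M\bar\Lambda)^n\big\}_+\to0.$$

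**Step 3: a Gaussian problem.** Let $\mathcal E$ be the event that the $K$ labels are distinct. It depends only on the sample. Two runs of the same algorithm have different held-out sets, so the difference of their $\lambda$-values is a nonempty signed sum of the $O_i$. Under i.i.d. uniform sampling from $\{1,\dots,M\}$, this sum is uniform modulo $L$. Therefore
$$\mathbb Q(\mathcal E)\ge1-K^2/L-n^2/M.$$

Work under $\mathbb Q$. Condition on a sample in $\mathcal E$ and on all $y_o$ with $o$ outside the sample. The outputs of runs with empty $S_k$ are now determined, so we discard those runs. The vector $\vartheta$ has law $N(0,\tau^2\mathrm{Id})$. Given $\vartheta$, the vectors $X_i=(y_{O_i}(\kappa_k))_k$ are i.i.d. $N(\vartheta,\Gamma)$.

Let $B_i$ be the matrix that selects the coordinates $k$ with $i\in S_k$. Since $F_k(O_i)=0$ for $i\notin S_k$, the estimator $T$ is a function of $B_1X_1,\dots,B_nX_n$. Put
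$$J_i=B_i^\top(B_i\Gamma B_i^\top)^{-1}B_i,\qquad J=\sum_iJ_i,$$
with $J_i=0$ if no coordinate is selected. Every coordinate is selected at least once, so $J$ is positive definite. The posterior law of $c^\top\vartheta$ is normal with variance $v_\tau=c^\top(J+\tau^{-2}\mathrm{Id})^{-1}c$.

Among intervals of a given length, a normal law gives the most mass to the one centered at its mean. Hence
$$E_{\mathbb Q}\,\ell(\sqrt n\,|T-c^\top\vartheta|)\ge\mathbb Q(\mathcal E)\,E\ell(\sqrt{nv_\tau}\,|\xi|).$$

**Step 4: limits.** The supremum in the theorem is at least
$$E_{\mathbb P}\big[I\{\text{instance}\in\mathcal C(\Sigma,\epsilon,\eta)\}\,\ell(\sqrt n\,|T-c^\top\phi|)\big].$$
Let $M\to\infty$. Since $\ell$ is bounded and Lipschitz, Steps 1–3 show that the supremum is at least $(1-K^2/L)\,E\ell(\sqrt{nv_\tau}|\xi|)$. Now let $L\to\infty$ and $\tau\to\infty$, so that $v_\tau\to c^\top J^{-1}c$.

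The weights $w_i=J_iJ^{-1}c$ are feasible in (8). Since $J_i\Gamma J_i=J_i$, they satisfy $\sum_iw_i^\top\Gamma w_i=c^\top J^{-1}c$. Thus $nc^\top J^{-1}c\ge\mathcal V_\epsilon(c)$, which proves the lower bound.

**Step 5: attainment.** Let $w$ minimize (8) at $\epsilon=0$. A minimizer exists because the objective is a nonnegative quadratic on an affine space. Put $T=\sum_{i,k}w_{ik}F_k(O_i)$. Then
$$T-c^\top\phi=\sum_{i,k}w_{ik}\{F_k(O_i)-P_0F_k\}.$$
Write $F_k=g_{j_k}+(F_k-g_{j_k})$ and apply Lemma 1 to each second part. On $\mathcal C(\Sigma,\epsilon,\eta)$ this gives
$$\{E(T-c^\top\phi)^2\}^{1/2}\le\Big\{\frac{\mathcal V_0(c)}n+\eta\sum_i\Big(\sum_k|w_{ik}|\Big)^2\Big\}^{1/2}+\epsilon\sum_k\Big(\sum_iw_{ik}^2\Big)^{1/2}.$$
Since $\mathcal V_\epsilon\ge\mathcal V_0$, the minimax risk tends to $\mathcal V_0(c)$. ∎

### S.6 Proofs of the corollaries

**Corollary 1.** In (a), each observation is held out by exactly one run. The objective in (8) is then $\sum_v\Sigma_{j_vj_v}\sum_{i\in H_v}w_{iv}^2$, which is minimized by $w_{iv}=c_v/m$.

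In (b), the objective is $\sigma^2\sum_it_i^2$, where $t_i=\sum_kw_{ik}$. Join observation $i$ to run $k$ when $i\in S_k$. Then $U$ is the set of observations in the connected component of run 1. Summing the constraints over the runs in that component gives $\sum_{i\in U}t_i=1$, so $\sum_it_i^2\ge1/|U|$.

Conversely, for each $i\in U$ choose a path from run 1 to $i$, and put weights $+1,-1,\dots,+1$ on its edges. These weights are feasible, with $t_i=1$ and all other row sums zero. Their average over $i\in U$ attains $1/|U|$. ∎

**Corollary 2.** The upper bound follows from Theorem 2(b), because $\|g_v\|^2\le E\|f_v\|^2\le s^2$.

For the lower bound, fix $u\in(0,1)$ and take $p=1$ with
$$\epsilon^2=\frac{u\delta^2}{2(V-1)},\qquad \Sigma=us^2-\epsilon^2\ge0,\qquad \eta=(1-u)s^2.$$
Every instance in $\mathcal C(\Sigma,\epsilon,\eta)$ has $E\|f_v\|^2\le s^2$. It also has $\epsilon_v\le\epsilon$, since the mean minimizes expected squared distance. By (6), it therefore has $\Delta_v\le\delta$.

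Apply Theorem 4 to the design of all $2^n$ held-out sets, with target $\psi_v$. The algorithms in $\mathcal C$ are order-invariant, so reordering a sub-sample adds no information. For feasible weights, the $n$ row sums $t_i$ add up to one, and so do the $m$ weights of the target run. Hence
$$\mathcal V_\epsilon=n\min\Big\{\Sigma\sum_it_i^2+\epsilon^2\sum_{i,k}w_{ik}^2\Big\}\ge\Sigma+V\epsilon^2=u\Big(s^2+\frac{\delta^2}2\Big).$$
Letting $u\to1$ completes the proof. ∎
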